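# Solving 0-1 Knapsack Problems in Quantum Time Õ(n + c√n)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bellman's dynamic program solves the 0-1 knapsack problem with $n$ items and capacity $c$ in time $O(nc)$. We give a quantum algorithm that finds, with high probability, the maximum-profits for all capacities up to $c$ in time $\tilde O(n+c\sqrt n)$. The bound assumes integer profits of polynomial magnitude and a classical memory that can be read in superposition. The same time suffices to find, at capacity $c$, the exact effect of preallocating or excluding each single item. The algorithm extends to several knapsacks and to items with several choices, provided that the choices of an item have the same size. This covers Lien's file allocation problem.

The algorithm uses a property of preallocation to build a recurrence that depends on the profits. We show that this dependence matters. For certain weights with $c=\Theta(n^3)$, every profit-independent $(\max,+)$ recurrence for all capacities costs $\Omega(nc/\sqrt{\log n})$ when its vertices are evaluated by quantum maximum finding.

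**INDEX TERMS:** Knapsack problem, dynamic programming, quantum algorithm, preallocation, multiple-knapsack problem, file allocation.

## 1. INTRODUCTION

This article concerns the time needed to solve *0-1 knapsack problems* exactly. In the standard problem, $n$ items have positive integer profits $p_i$ and weights $w_i$, and one has to

$$\text{maximize}\quad \sum_{i=1}^n p_ix_i,\qquad \text{subject to}\quad \sum_{i=1}^n w_ix_i\le c,\quad x_i\in\{0,1\}. \tag{1}$$

The optimal value is the *maximum-profit* $P^*(c)$.

Lien [13] bounded the change in the maximum-profit when the capacity is altered or some items are preallocated. He proposed using such properties to shorten the search for optimal solutions. His application was the *file allocation problem*, in which every file must be stored at one or more sites of limited capacity. We pursue this proposal with a different property of preallocation. The resulting algorithm computes these changes exactly, for every capacity and for every single item.

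In terms of $n$ and $c$, Bellman's $O(nc)$ bound [3] has been hard to improve. Seddighin and Seddighin [17] recently saved a factor of order $\log\log n/\log\log\log n$ for all $n$ and $c$. They also note that fast $(\max,+)$-convolution gives a polynomial saving when $n$ is close to $c$. Bounds in terms of the largest weight or profit [18] are better when that parameter is small, and are incomparable with ours.

Quantum search has also given only limited gains. There is an $\tilde O(2^{n/3})$ algorithm [2]. The reduction of knapsack to convolution [8], combined with quantum maximum finding, gives $\tilde O(n+c^{3/2})$, which is no better than Bellman's bound when $n\le\sqrt c$. Dynamic programs whose states have many predecessors can be accelerated [7], but a state of Bellman's program has only two. The best earlier pseudopolynomial bound in $n$ and $c$ that we know is therefore $\min\{nc,\;n+c^{3/2}\}$, up to logarithmic factors.

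In the model described below, we obtain the following results.

**R1.** The values $P^*(0),\dots,P^*(c)$ can be found in quantum time $\tilde O(n+c\sqrt{\min\{n,c\}})$. This is a polynomial improvement whenever $c^{\epsilon}\le n\le c^{1-\epsilon}$ for a fixed $\epsilon>0$. For $n=\sqrt c$, the time falls from $c^{3/2}$ to $c^{5/4}$.

**R2.** A problem with several knapsacks, $T$ capacity vectors and $N$ choices can be solved in quantum time $\tilde O(N+T\sqrt N)$, if the choices of each item have the same size. The direct dynamic program takes $O(NT)$ steps.

**R3.** The time in R2 also suffices to find the maximum-profit under every preallocation of a single item.

**R4.** For certain weights, applying quantum maximum finding to the vertices of a profit-independent $(\max,+)$ recurrence for all capacities saves at most a factor $O(\sqrt{\log n})$ over Bellman's bound.

The main step replaces a long sequence of two-way decisions by a polylogarithmic number of decisions with about $n$ alternatives each. The alternatives are read from a table computed earlier. They must be found without reading the allocations in that table item by item, since this alone would take time $nc$.

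The analysis uses the halving argument [14] and the sampling argument known as Occam's razor [4]. The division of items by weight and then at random, with color coding [1] at the last level, is due to Bringmann [6] and Cygan et al. [8]. The quantum subroutine is due to Dürr et al. [9]. The new ingredients are Theorems 1 and 2, which combine two tables of length $t$ for $n$ items in time $\tilde O(t\sqrt n)$.

Section 2 proves the property of preallocation, and Section 3 uses it to combine two item sets. Section 4 gives the algorithm. Section 5 proves R4, and Section 6 concludes.

We treat the following general problem. There are $m$ knapsacks with positive integer capacities $C=(c_1,\dots,c_m)$, of which $c_1$ is the largest. Each item has a *null choice*, with zero weight and zero profit, and some other choices. Each other choice has an integer profit and a weight vector in $\mathbb Z_{\ge0}^m$.

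We make the *equal-size assumption*: all non-null choices of item $i$ have the same largest coordinate $w_i\ge1$. Choices that do not fit in $C$ are deleted, as are items left with only the null choice. An *allocation* of an item set selects one choice for each of its items.

The following notation is used.

| | |
|---|---|
| $N$, $N_J$ | the number of non-null choices of all items, and of the items in $J$ |
| $T$ | the number of capacity vectors, $\prod_\ell(c_\ell+1)$ |
| $\Lambda$ | $\lceil\log_2(8NT)\rceil$, so that $m\le\Lambda$ |
| $W(A)$, $P(A)$ | the weight vector and the profit of an allocation $A$ |
| $A\vert J$ | the restriction of $A$ to the items in $J$ |
| box | a product of $m$ integer intervals |
| table | a family of allocations with distinct weights, stored in an array indexed by a box |

The computer has a classical memory whose words can be written classically, and read in superposition, in polylogarithmic time. Profits have $O(\Lambda)$ bits. Longer profits multiply the time by a polynomial in their length. The notation $\tilde O$ hides powers of $\Lambda$.

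*High probability* means failure probability at most $2^{-\gamma\Lambda}$. The constant $\gamma$ can be made arbitrarily large by enlarging the constants in the quantities specified as $O(\Lambda)$ or $2^{O(\Lambda)}$. We may therefore combine polynomially many (in $NT$) such events.

## 2. TO PREALLOCATE A RANDOM SUBSET OF THE ITEMS

In this section, an allocation is known to belong to a small family, and its choices are revealed one random block at a time. We show that each block can usually be predicted, apart from one item. Nothing in this section is quantum.

### Basic Properties

An allocation of an item set is *uniquely best* if every other allocation of that set with the same weight has smaller profit.

**Lemma 1.1:**
Every restriction of a uniquely best allocation is uniquely best.

**Proof:** Suppose that $Z$ is uniquely best, and that $A\ne Z|J$ is an allocation of $J$ with the same weight as $Z|J$ and no smaller profit. Replacing $Z|J$ by $A$ in $Z$ gives a contradiction. □

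### Random Blocks

Put $K=32\Lambda^2$, $a=\lceil\log_2(8\Lambda n)\rceil$ and $L=K(a+1)=O(\Lambda^3)$. Let $\theta_1,\dots,\theta_L$ be the numbers $2^{-a},2^{-a+1},\dots,1$, in this order, each repeated $K$ times.

A *coloring* of an item set $J$ is generated in $L$ rounds. In round $j$, every item not yet colored joins the block $J_j$ independently with probability $\theta_j$. Since $\theta_L=1$, the blocks partition $J$. Some may be empty.

Fix a family $\mathcal V$ of at most $T$ allocations of $J$, and a member $Z$. Further notation is as follows.

| | |
|---|---|
| $V_j$ | the members that agree with $Z$ on $J_1\cup\dots\cup J_j$, with $V_0=\mathcal V$ |
| $G_j(i)$ | a most frequent choice of item $i$ in $V_j$, with ties broken by a fixed rule |
| $E_j$ | the set of items on which $Z$ differs from $G_j$ |

Thus $G_j$ is the prediction made after $j$ blocks have been preallocated, and $E_j$ is its set of errors. No item of the first $j$ blocks is in $E_j$. If $i\in E_j$, then at most half of the members of $V_j$ agree with $Z$ on $i$.

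**Lemma 1.2:**
With probability at least $7/8$, every $j=1,\dots,L$ satisfies

$$\theta_j|E_{j-1}|\le \frac1{8\Lambda}. \tag{2}$$

**Proof:** Put $\sigma_j=\theta_1+\dots+\theta_j$.

(1) Let $Y\in\mathcal V$ differ from $Z$ on $d\ge1$ items, and let $j$ be the first index with $\sigma_jd\ge\Lambda$. It exists because $\sigma_L\ge K$. The probability that $Y\in V_j$ is at most $e^{-\sigma_jd}\le1/(8T)$.

(2) Hence, with probability at least $7/8$, for every $j\ge1$ all members of $V_j$ differ from $Z$ on fewer than $\Lambda/\sigma_j$ items. Assume this. Counting the disagreements between $Z$ and the members of $V_j$ gives $|E_j|\,|V_j|/2\le|V_j|\Lambda/\sigma_j$. So $|E_j|\le2\Lambda/\sigma_j$.

(3) For $j\le K$, inequality (2) follows from $|E_{j-1}|\le n$. For $j>K$, the rate $\theta_j/2$ has already been used $K$ times, so $\sigma_{j-1}\ge K\theta_j/2$. Then $\theta_j|E_{j-1}|\le4\Lambda/K=1/(8\Lambda)$. □

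**Lemma 1.3:**
With probability at least $3/4$, for every $j$ the allocation $Z$ differs from $G_{j-1}$ on at most one item of $J_j$.

**Proof:** Let $h_j=|E_{j-1}\cap J_j|$. Given the first $j-1$ blocks, $h_j$ is binomial with $|E_{j-1}|$ trials and success probability $\theta_j$. Conditioning on the position of the first success shows that, given these blocks,

$$\Pr(h_j\ge2)\le\theta_j|E_{j-1}|\,\Pr(h_j\ge1).$$

If $h_j\ge1$, then $|V_j|\le|V_{j-1}|/2$. Since $Z$ always remains in $V_j$, this happens in at most $\log_2T\le\Lambda$ rounds. The probability that some round satisfies both (2) and $h_j\ge2$ is therefore at most $\Lambda/(8\Lambda)=1/8$. Lemma 1.2 accounts for the other $1/8$. □

### Trees of Preallocations

A coloring arranges $\mathcal V$ in a tree of depth $L$. The nodes at level $j$ are the distinct restrictions of the members to $J_1\cup\dots\cup J_j$. The parent of a node is its restriction to the first $j-1$ blocks. The *count* of a node is the number of members that extend it.

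Put $D=4L(N_J+1)$. An edge is *frequent* if the count of the child is at least $1/D$ times the count of the parent. A member is *covered* if all $L$ edges on its path are frequent. This definition uses only counts, so the predictions $G_j$ never have to be computed.

**Theorem 1:**
For any family $\mathcal V$ of at most $T$ allocations of $J$, and a random coloring,

(a) every node has at most $D$ frequent edges to its children, and

(b) the expected number of covered members is at least $|\mathcal V|/2$.

**Proof:**

(a) The counts of the children add up to the count of the parent.

(b.1) The prediction $G_{j-1}$ depends only on the node at level $j-1$. Call an edge from this node *near* if the child differs from $G_{j-1}$ on at most one item of $J_j$. An item with $s$ non-null choices has $s$ alternatives to its predicted choice. So a node has at most $N_J+1$ near edges.

(b.2) The edges of a node that are near but not frequent carry at most a fraction $(N_J+1)/D=1/(4L)$ of its count. Summing over the nodes and the $L$ levels, at most $|\mathcal V|/4$ members use such an edge.

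(b.3) By Lemma 1.3, the expected number of members that use only near edges is at least $3|\mathcal V|/4$. Subtracting the members in (b.2) proves (b). □

To build the trees quickly, we attach to each coloring an independent random *tag* in $\{1,\dots,H\}$ for every non-null choice, where $H=2^{O(\Lambda)}$. The *signature* of an allocation lists, for each block, its total weight, total profit and total tag in that block. A signature has $\tilde O(1)$ bits. When allocations of disjoint item sets are joined, their signatures add.

**Corollary 1.1:**
Take $q=O(\Lambda)$ tagged colorings, independent of one another and of $\mathcal V$. From the signatures of the members, one can build $q$ trees in classical time $\tilde O(|\mathcal V|)$, each with at most $D$ children per node. With high probability,

(a) the nodes at level $j$ of a tree are distinct restrictions of members to the first $j$ blocks of its coloring;

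(b) each edge is labeled with the weight and profit that it adds;

(c) every member is a path of length $L$ in some tree.

**Proof:** Form the tree of the first coloring, and keep the part reachable by frequent edges. Remove the covered members, and continue with the next coloring. By Theorem 1, the expected number of members left at the end is at most $T2^{-q}$.

Two members that differ on a block have the same total tag there with probability at most $1/H$. With high probability this happens for no pair, block or coloring. The nodes and their counts are then obtained by sorting the members by their lists of total tags. The edge labels are read from the signatures. □

### Summary

A family of at most $T$ allocations is covered by $\tilde O(1)$ trees of depth $\tilde O(1)$ and degree $\tilde O(N_J+1)$. Within a tree, all nodes at one level allocate exactly the same items. This is what will allow partial allocations to be compared.

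## 3. TO ALLOCATE TWO ITEM SETS TO THE SAME KNAPSACKS

In this section, tables for two disjoint item sets are combined. We use the search procedure of Boyer et al. [5]. If $M\ge1$ out of $S$ candidates pass a test, it returns a uniformly random one of them after an expected $O(\sqrt{S/M})$ quantum applications of the test. The next lemma is a form of a result of Dürr et al. [9]. We include a proof to account for the time as well as the queries.

**Lemma 2.1:**
Let $B$ be a box with $t\le T$ points. Suppose there are $S$ candidates, where $t\le S\le 2^{O(\Lambda)}$. Each is either invalid or has a profit and a weight in $B$, and this can be determined from its index in time $\tilde O(1)$. Then a most profitable candidate of every occurring weight can be found, with high probability, in quantum time $\tilde O(\sqrt{St})$.

**Proof:** Keep the best candidate found so far for each weight. A valid candidate is *improving* if it has larger profit than the one kept for its weight, or if none is kept. Repeatedly search for an improving candidate and store it.

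(1) Suppose that $M\ge1$ candidates are improving, and that $M_u$ of them have weight $u$. The expected decrease of $M$ in one step is at least

$$\sum_u\frac{M_u}{M}\cdot\frac{M_u+1}{2}\ \ge\ \frac12\Big(1+\frac Mt\Big).$$

(2) Put $\Phi(M)=\sum_{j=1}^M j^{-1/2}(1+j/t)^{-1}$. The terms decrease, and comparison with an integral gives $\Phi(M)\le\pi\sqrt t$. By (1), one step decreases $\Phi$ by at least $1/(2\sqrt M)$ in expectation. Its expected cost is $\tilde O(\sqrt{S/M})$. So $M$ reaches zero in expected time $\tilde O(\sqrt{St})$.

(3) Stop after twice this bound. The attempt succeeds with probability at least $1/2$. Make $O(\Lambda)$ attempts, retaining the best candidates throughout. □

Now let $J'$ and $J$ be disjoint item sets, and let $B$ be a box with $|B|\le T$. Let $\mathcal A$ be a table of allocations of $J'$ with weights in $B$. Let $\mathcal V$ be a family of at most $|B|$ allocations of $J$, given with signatures as in Corollary 1.1.

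**Algorithm MERGE**

1. Build the $q$ trees for $\mathcal V$.
2. For each tree, do the following.
   - (a) A *state* consists of a member of $\mathcal A$ and a node of the tree. Its weight and profit are the totals of the two. Start with the members of $\mathcal A$, each paired with the root.
   - (b) For $j=1,\dots,L$, the candidates are the states obtained by moving a current state to a child of its node. Use Lemma 2.1 to keep a most profitable candidate of each weight in $B$. These become the current states.
3. For each weight, output the best final state over all trees, as pointers to a member of $\mathcal A$ and a member of $\mathcal V$.

□

**Theorem 2:**
Suppose that the tagged colorings are independent of $\mathcal V$. Then

(a) MERGE takes quantum time $\tilde O(|B|\sqrt{N_J+1})$;

(b) with high probability, its output contains every uniquely best allocation $Z$ of $J'\cup J$ such that $Z|J'\in\mathcal A$, $Z|J\in\mathcal V$ and $W(Z)\in B$.

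**Proof:**

(a) Step 1 takes time $\tilde O(|B|)$. In Step 2(b), a candidate is indexed by the weight of a current state and the number of a child. There are $|B|D$ indices, and each is evaluated by reading $\tilde O(1)$ words. Each of the $qL$ applications of Lemma 2.1 therefore takes time $\tilde O(|B|\sqrt D)$.

(b.1) Assume that Corollary 1.1 and all applications of Lemma 2.1 succeed. Choose a tree in which $Z|J$ is a path, and put $Z_j=Z|(J'\cup J_1\cup\dots\cup J_j)$. The vector $W(Z_j)$ lies between $W(Z|J')$ and $W(Z)$, so it belongs to $B$.

(b.2) We show that $Z_j$ is a current state after round $j$. This holds for $j=0$. If it holds for $j-1$, then $Z_j$ is a candidate in round $j$. All candidates in that round are allocations of the same item set. By Lemma 1.1, $Z_j$ is more profitable than every other one of its weight. It is therefore kept, together with its node, which is determined by the allocation.

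(b.3) Finally, $Z_L=Z$ is uniquely best, so it wins in Step 3. □

The same procedure handles allocations with few non-null items, without any tree.

**Corollary 2.1:**
Suppose that $J$ is partitioned into $\tilde O(1)$ given parts. Theorem 2 also holds for the family $\mathcal V$ of all allocations with at most one non-null item in each part. No signatures, and no bound on $|\mathcal V|$, are needed.

**Proof:** Use one round for each part. Extend each state either by nothing or by one non-null choice from that part. There are at most $N_J+1$ extensions, and the proof of Theorem 2 applies. □

## 4. AN EXACT QUANTUM SOLUTION FOR 0-1 MULTIPLE-KNAPSACK PROBLEMS

Algorithm MERGE will be applied along a binary tree of item sets. The tables must shrink toward the leaves, since there may be about $n$ merges. This is the only place where the equal-size assumption is used.

For each power of two $k<2c_1$, *class* $k$ consists of the items with $k/2<w_i\le k$. There are at most $\Lambda$ classes. Let $r_k\ge1$ be the least power of two that is at least $c_1/k$. Then $c_1/k\le r_k<2c_1/k$.

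Give class $k$ a complete binary tree with $r_k$ leaves. Join the roots of these trees by fewer than $\Lambda$ further binary nodes. The whole tree has $O(c_1)$ nodes and depth $O(\Lambda)$.

Let $\beta=O(\Lambda)$ be a sufficiently large integer. A node $v$ at depth $d$ within a class tree receives the box

$$B_v=\big[0,\ \min\{c_1,\lfloor2\beta c_1/2^d\rfloor\}\big]\times\prod_{\ell=2}^m[0,c_\ell].$$

The joining nodes receive the full box $\prod_\ell[0,c_\ell]$. In a class tree, $2^d<2c_1$, and so

$$|B_v|\le(2\beta+2)\,T/2^d. \tag{3}$$

We write $I_v$ for the set of items placed below $v$, and $N_v$ for its number of non-null choices. A *painting* of a leaf assigns each of its items independently to one of $(\beta+1)^2$ parts, uniformly at random. Any given $\beta+1$ items fall in different parts with probability at least $1/2$.

**Algorithm MK-QUANT**

1. Replace the profit $p$ of each non-null choice by $(nH+1)p+\xi$, with $\xi$ independent and uniform in $\{1,\dots,H\}$.
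2. Place each item at an independent uniformly random leaf of its class tree.
3. For each depth of the whole tree, generate $q$ independent tagged colorings of all items.
4. At each leaf $v$, take $O(\Lambda)$ independent paintings. For each, apply Corollary 2.1 with $J=I_v$ and $B=B_v$, starting from the empty allocation. Keep the best result for each weight.
5. At each other node $v$, from the bottom up, apply MERGE to the tables of its children. Use the box $B_v$ and the colorings for the depth of $v$.

Every table entry is stored with its signatures for the colorings of all smaller depths. At a leaf they are computed from its $\tilde O(1)$ non-null choices. At other nodes they are obtained by adding the signatures of the two components.

□

There are at most $T+2N$ optimization problems of interest, which we call *targets*. A target of the first kind asks for the best allocation of weight exactly $u$, where $0\le u\le C$. A target of the second kind asks for the best allocation that fits in $C$ and uses a given choice, possibly null, for a given item.

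**Lemma 3.1:**
With high probability, every feasible target has a unique optimal allocation under the new profits. This allocation is also optimal under the original profits, and has at most $\beta$ non-null items in each leaf.

**Proof:** The random terms of an allocation add up to at most $nH$. So Step 1 preserves strict inequalities between profits.

The isolating lemma [15] states that, in any nonempty family of subsets of an $N$-element set, independent uniform values in $\{1,\dots,H\}$ give a unique subset of largest total with probability at least $1-N/H$. Apply it to the originally optimal allocations of each target, regarded as sets of non-null choices.

The resulting allocations are independent of Step 2. Each non-null item of class $k$ occupies more than $k/2$ units in some knapsack. An allocation that fits in $C$ therefore has at most $2mc_1/k\le2mr_k$ such items. The expected number in a leaf is at most $2m\le2\Lambda$. For $\beta\ge12\Lambda$, the Chernoff bound shows that this number exceeds $\beta$ with probability at most $2^{-\beta}$. Take a union bound over targets and leaves. □

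**Lemma 3.2:**
With high probability, for every node $v$ the table of $v$ contains every uniquely best allocation of $I_v$ that fits in $C$ and has at most $\beta$ non-null items in each leaf.

**Proof:** Let $Z$ be such an allocation. There are at most $T$ of them for each node.

(1) If $v$ has depth $d$ in the tree of class $k$, then $Z$ has at most $\beta r_k/2^d$ non-null items. Their weight in the first knapsack is at most $\beta kr_k/2^d\le2\beta c_1/2^d$. Hence $W(Z)\in B_v$. At a joining node this holds trivially.

(2) If $v$ is a leaf, then with high probability some painting separates the non-null items of $Z$. Corollary 2.1 then finds $Z$.

(3) Otherwise, the restrictions of $Z$ to the two children are in their tables, by Lemma 1.1 and induction. These tables are independent of the tagged colorings used at $v$. Indeed, the corresponding signatures have been carried along, but no earlier decision has consulted them. The children's boxes are contained in $B_v$. Theorem 2 therefore applies and finds $Z$. □

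**Theorem 3:**
In the model of Section 1, and under the equal-size assumption, MK-QUANT takes quantum time

$$\tilde O(N+T\sqrt N).$$

With high probability it finds, for every $0\le u\le C$, the largest profit of an allocation of weight exactly $u$, and the largest profit of an allocation of weight at most $u$. An optimal allocation for any specified $u$ can then be listed in time $\tilde O(n)$.

**Proof:**

(1) By Lemmas 3.1 and 3.2, the root table solves all targets of the first kind. Dividing by $nH+1$ and rounding down recovers the original profits. Prefix maxima along the $m$ coordinates give the answers for weight at most $u$.

(2) Steps 1–3 take time $\tilde O(N+T)$. The work at a node $v$, including its signatures, is $\tilde O(|B_v|\sqrt{N_v+1})$. The $2^d$ nodes at depth $d$ of a class tree have disjoint item sets. By (3) and the Cauchy–Schwarz inequality, their total work is

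$$\tilde O\Big(\frac T{2^d}\sum_v\sqrt{N_v+1}\Big)\le\tilde O\Big(\frac T{2^d}\big(\sqrt{2^dN}+2^d\big)\Big)\le\tilde O(T\sqrt N).$$

There are $\tilde O(1)$ classes, depths and joining nodes.

(3) To list an allocation, follow its pointers, omitting every branch of weight zero. □

**Corollary 3.1:**
In the same model, and with high probability:

(a) The standard problem can be solved for all capacities up to $c$ in time $\tilde O(n+c\sqrt{\min\{n,c\}})$.

(b) The standard problem can be solved for capacity $c$ in time $\tilde O(n+P^*(c)\sqrt n)$. Here the hidden factors are polynomial in the logarithms of $n$ and of the input numbers.

(c) The 0-1 knapsack problem with $m$ constraints and nonnegative integer weights can be solved in time $\tilde O(n+T\sqrt n)$.

(d) Suppose that each file $i$ must be stored at a nonempty set of the $m$ sites, occupies $w_i$ units at each of them, and has a profit that may depend arbitrarily on this set. The problem can be solved in time $\tilde O(2^mn+2^{m/2}T\sqrt n)$. For fixed $m$, this is $\tilde O(n+T\sqrt n)$.

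**Proof:**

(a) Keep only the $\lfloor c/w\rfloor$ most profitable items of each weight $w$. At most $c(1+\ln c)$ items remain. Apply Theorem 3, retaining the original value of $\Lambda$.

(b) After oversized items are deleted, the usual greedy bound gives $U$ with $P^*(c)\le U\le2P^*(c)$. Apply Theorem 3 with weights $p_i$, profits $-w_i$ and capacity $U$. This gives the least weight needed for each exact profit.

(c) Items of weight zero are decided separately. Every other item has only one non-null choice.

(d) Give file $i$ one choice for each nonempty set of sites. All these choices have size $w_i$. Add to each of their profits a common bonus greater than twice the sum, over the files, of the largest absolute profit. An optimal allocation then stores all files whenever this is possible, and is optimal among the allocations that do so. □

Part (d) includes the problem of Section 4 of [13].

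### Preallocated Items

For the standard problem, Pisinger and Saidi [16] find the effects of fixing each item in total time $O(nc\log n)$, by sharing tables among the subproblems. The same idea can be combined with MERGE.

**Theorem 4:**
Under the assumptions of Theorem 3, quantum time $\tilde O(N+T\sqrt N)$ suffices to find the following with high probability: for every item and each of its choices, including the null choice, the maximum-profit at capacity $C$ when that choice is preallocated.

**Proof:** Run MK-QUANT. Introduce a *slack item*, with one choice of profit zero for every weight between $0$ and $C$. It is not placed in the tree.

(1) For each node $v$, compute an *outer table* of allocations of the slack item and the items outside $I_v$, with weights in the box $C-B_v$. At the root this table consists of the slack choices. Suppose that $v$ has parent $y$ and sibling $v'$. Apply MERGE to the outer table of $y$ and the ordinary table of $v'$, using the box $C-B_y$ and the colorings for the depth of $y$. Discard the entries outside $C-B_v$. Theorem 2 requires independence only from the table of $v'$, so it applies.

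(2) At each leaf $v$, take $O(\Lambda)$ new paintings. For every painting and every part, apply Corollary 2.1 to the outer table of $v$ and the items of $I_v$ in the other parts. Use the box $C-B_v$. For each choice $z$ of an item in the omitted part, read the entry of weight $C-W(z)$, if there is one, and add $P(z)$. Report the largest value obtained for $z$, converted to the original profits.

(3) Every value obtained belongs to a feasible allocation using $z$. Conversely, let $Z$ be the unique optimum when item $i$ uses $z$. Add slack so that $W(Z)=C$. The restriction of $Z$ to the items other than $i$ is uniquely best, and hence so are its further restrictions. By Lemmas 3.1 and 3.2, $Z|I_{v'}$ is in the ordinary table of every node $v'$ with $i\notin I_{v'}$.

(4) For each node $v$ with $i\in I_v$, Step (1) in the proof of Lemma 3.2 gives $W(Z|I_v)\in B_v$. Theorem 2 and induction from the root now show that the part of $Z$ outside $I_v$ is in the outer table of $v$.

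(5) At the leaf of $i$, with high probability some painting separates the set consisting of $i$ and the non-null items of $Z$ in that leaf. The computation that omits the part of $i$ then finds the rest of $Z$.

The additional work at $v$ is $\tilde O(|B_v|\sqrt{N_v+1})$, apart from $\tilde O(N_v)$ at a leaf. It is summed as in Theorem 3. □

## 5. TO USE ONE RECURRENCE FOR ALL PROFITS

The trees used by MERGE depend on the profits. In this section we show, for the standard problem, that a recurrence chosen from the weights alone cannot take their place. The argument counts the solutions that can pass through one term, as in lower bounds for semiring computations [12].

Fix the weights. A *recurrence* is an acyclic graph whose sources hold $0$ or one of the profits. Every other vertex $v$ holds the maximum of $d_v$ *terms*, each the sum of two earlier vertices. An output vertex is designated for each capacity $u\le c$.

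The recurrence is *safe* if, for all positive integer profits, the output for each $u$ is at most $P^*(u)$. Its *cost* is $\sum_v\sqrt{d_v}$. This is the order of the number of terms evaluated when quantum maximum finding is applied at every vertex. Bellman's recurrence has cost $O(nc)$.

Let $n$ be large, let $\pi_0$ be a prime between $n$ and $2n$, and put $k=2\pi_0^2$. Take the weights

$$w_i=k+2\pi_0 i+(i^2\bmod \pi_0),\qquad i=0,\dots,n-1.$$

They lie in $[k,2k)$, and their pairwise sums are distinct [10]. Let $c$ be their total, so that $c=\Theta(n^3)$. Generate a random set $Z$ by choosing $\rho$ uniformly in $[1/4,3/4]$, and then including each item independently with probability $\rho$. Put $\alpha=\sqrt{\log n}/n^3$.

**Lemma 5.1:**
Let $S$ and $S'$ be disjoint item sets with $|S|\ge n/30$ and $|S'|=\Delta\ge1$. For any $x$ and $x'$,

(a) $\Pr(W(Z\cap S)=x)=O(\alpha)$;

(b) $\Pr(W(Z\cap S)=x\text{ and }W(Z\cap S')=x')=O(\alpha\Delta^{-5/2})$.

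**Proof:** We use the following theorem of Halász [11]. Given $h$ nonzero integers, let $R$ count the solutions of $\pm v_1\pm v_2\pm v_3\pm v_4=0$ with each $v_j$ chosen among them. Then the sum of a uniformly random subset takes any given value with probability $O(Rh^{-9/2})$.

Among any $h$ of our weights, $R=O(h^2)$, since pairwise sums are distinct and three weights always exceed one. So the bound is $O(h^{-5/2})$.

The bound also holds conditionally on $\rho$. To see this, decide each item by a fair coin with probability $1/2$, and otherwise by a coin of bias $2\rho-1/2$. Except with probability $e^{-\Omega(h)}$, at least $h/4$ items use the fair coin. Condition on the other items.

(a) Given $\rho$, Hoeffding's inequality shows that $W(Z\cap S)$ is within $4k\sqrt{n\ln n}$ of $\rho W(S)$, except with probability $2n^{-8}$. Since $W(S)\ge kn/30$, the probability of the value $x$ is at most $2n^{-8}$ unless $\rho$ lies in an interval of length $O(\sqrt{\log n/n})$. Within that interval it is $O(n^{-5/2})$.

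(b) Given $\rho$, the two events are independent, and the second has probability $O(\Delta^{-5/2})$. □

**Theorem 5:**
For these weights, suppose that a safe recurrence is drawn at random, independently of the profits. Suppose that, for every positive integer profit vector and every $u\le c$, it returns $P^*(u)$ with probability at least $2/3$. Then some recurrence in its distribution has cost $\Omega(nc/\sqrt{\log n})$.

**Proof:**

(1) Choosing a term at each vertex, recursively, *derives* a multiset of items. The value of a vertex is the largest profit of a multiset derivable from it. Every multiset derivable from output $u$ is a set of weight at most $u$. This follows from safety, by taking one profit very large, and by taking profits equal to weights.

(2) Given $Z$, put $p_i=(2n+1)w_i+1$ on $Z$ and $p_i=(2n+1)w_i-1$ elsewhere. Then $Z$ is the unique optimum at capacity $W(Z)$. By averaging, some fixed recurrence derives the random set $Z$ from output $W(Z)$ with probability at least $2/3$. Fix this recurrence, and one derivation for each such $Z$.

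(3) Let $S(v)$ be the set of items occurring in multisets derivable from $v$, and let $\omega(v)$ be the largest weight of such a multiset. Suppose that $v$ occurs in the derivation of $Z$. The part derived from $v$ can be replaced by anything else derivable from $v$, and by (1) the result must be a feasible set. Therefore that part equals $Z\cap S(v)$ and has weight $\omega(v)$.

(4) Walk down the derivation from the output, always entering the summand with the larger set $S(\cdot)$. Stop when this set has fewer than $n/10$ items. The *drop* of a step is the decrease in the size of the set. With probability at least $1/2$, the set $Z$ is derived and has at least $n/5$ items. So the expected total drop is at least $n/20$.

(5) Consider a vertex $v$ with $|S(v)|\ge n/10$. By (3) and Lemma 5.1(a), it is visited with probability $O(\alpha)$. Consider one of its terms, with summands $y$ and $y'$, where $|S(y)|\ge|S(y')|$. Suppose its drop $\Delta=|S(v)|-|S(y)|$ is positive. If the walk uses this term, then

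$$W(Z\cap S(y))=\omega(y),\qquad W\big(Z\cap(S(v)\setminus S(y))\big)=\omega(y').$$

When $|S(y)|\ge n/30$, this has probability $O(\alpha\Delta^{-5/2})$ by Lemma 5.1(b). Otherwise $Z$ must avoid the at least $n/30$ items of $S(v)$ outside $S(y)\cup S(y')$. That has probability at most $(3/4)^{n/30}$, which satisfies the same bound.

(6) The terms of $v$ with $\Delta\le\sqrt{d_v}$ contribute $O(\alpha\sqrt{d_v})$ to the expected drop. The other terms contribute $O(d_v\,\alpha\,d_v^{-3/4})$, which is no larger in order. Thus $n/20\le O(\alpha\sum_v\sqrt{d_v})$. The cost is $\Omega(n/\alpha)=\Omega(nc/\sqrt{\log n})$. □

## 6. CONCLUDING REMARKS

A random preallocation leaves few plausible ways to allocate the next block of items. Section 2 turns this property into shallow trees that can be built from short signatures, and Section 3 searches these trees with a quantum computer. With a classical memory readable in superposition, the factor $n$ in Bellman's bound is replaced by $\sqrt n$, apart from logarithmic factors and the time to read the input. This holds for the standard problem, for several constraints, and for file allocation with a fixed number of sites.

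Theorem 5 concerns only fixed recurrences evaluated vertex by vertex. It is not a lower bound for general quantum algorithms, and we do not claim that $c\sqrt n$ is optimal. Two questions remain. The first is whether the equal-size assumption can be removed, which would cover the general multiple-choice knapsack problem. The second is whether a single capacity can be handled in quantum time $\tilde O(n+k\sqrt n)$ when all weights are at most $k$.
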